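\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sums}{\mathrm{Sum}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\acc}{\mathsf{accept}}
\newcommand{\rej}{\mathsf{reject}}

\begin{document}

\title{Sums of Games:\\ Tightness of Semi-Smoothness on Identical Machines and\\ Uncomputability of the Price of Total Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sums of games: weighted copies of given finite games are placed on arbitrary groups of players, and each player uses one strategy in all the copies it belongs to. We ask whether a smoothness argument about the summands can always determine the worst-case inefficiency of their sums. For pure, mixed and correlated equilibria it can. The three prices of anarchy coincide, and for finitely many summands they are the value of a polynomial-size linear program. For coarse correlated equilibria it can when the strategies are identical machines. Semi-smoothness with a uniformly random deviation, including its trivial limiting case, is then always tight.

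In general, no effective method can. We prove that it is undecidable whether the price of total anarchy of the sums of two given two-player games is $1$ or infinite. This holds for identical-interest games with a fixed, large number of strategies, even when all correlated equilibria of all sums are optimal. Thus every sound, mechanically checkable framework fails to prove any finite bound for some class whose price of total anarchy is $1$. We also give a form of semi-smoothness that captures exactly the bounds that degrade linearly with the players' regret.
\end{abstract}

\section{Introduction}

A single decision often enters several interactions at once. A job that selects a machine adds to its load, meets the jobs it conflicts with, and moves closer to or further from the jobs it communicates with. Its cost is a sum of costs from simpler games. Congestion games, cut games and polymatrix games are all built this way. In each case a few kinds of local interaction generate infinitely many games, and one wants an efficiency guarantee that holds for all of them.

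The usual source of such guarantees is smoothness \cite{R15}. One checks an inequality for each local interaction and adds the inequalities up. The result bounds the price of anarchy of Nash equilibria. It also bounds the \emph{price of total anarchy} \cite{BHLR08}, which here means the worst ratio between the cost of a coarse correlated equilibrium (CCE) and the optimum, and which governs no-regret learning. For congestion games the best smoothness bound is exact \cite{R15}. For other classes it is not, and this has led to a series of more general frameworks.

Anshelevich, Postl and Wexler \cite{APW13} showed that smoothness is not tight for assignment games with conflicts, and obtained tight bounds from \emph{semi-smoothness} \cite{LL11,CKK15} with a deviation to a uniformly random machine. They observed that their games are sums of load balancing, market sharing and cut games. They then asked how far a sum inherits properties such as smoothness from its components, and which classes of games behave well under this operation.

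We answer these questions for the class of all sums of a given family of games. The uniformly random deviation turns out to be tight for every family of games on identical machines. Without that symmetry, the price of total anarchy of the sums cannot be computed from the summands, or even approximated. So the search for a mechanically checkable framework that is always tight cannot succeed, although it does succeed for Nash and correlated equilibria.

\subsection{Our Contributions}

Let $\Gamma$ be a family of finite games in which every player has strategy set $\{1,\dots,m\}$. We write $\Sums(\Gamma)$ for the class of games obtained by placing positively weighted copies of games from $\Gamma$ on arbitrary groups of players and adding the costs. Table~\ref{tab} summarizes our results.

\begin{table}[t]
\centering
\small
\def\arraystretch{1.4}
\begin{tabular}{|p{3.5cm}|p{3.4cm}|p{5.9cm}|c|}
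\hline
Outcomes & Summands & Deviation giving the exact bound & Theorem\\
\hline\hline
Pure, mixed or correlated equilibria & Any finite family & Depends on the player's optimal and current strategies & \ref{thm:nash}\\
\hline
CCE & Any family on identical machines & Uniformly random & \ref{thm:sym}\\
\hline
All distributions, with a linear regret term & Any family & Depends on the player's optimal strategy and marginal distribution & \ref{thm:regret}\\
\hline
CCE & Two two-player identical-interest games & No effective method: $1$ versus $\infty$ is undecidable & \ref{thm:main}\\
\hline
\end{tabular}
\caption{Worst-case efficiency of the class of all sums of a family of games.}
\label{tab}
\end{table}

Our main result is negative. There is a fixed $m$ for which no algorithm, given two $m\times m$ cost matrices $g_1,g_2$, decides whether the price of total anarchy of $\Sums(\{g_1,g_2\})$ is $1$ or $\infty$. Both players of a summand pay the same cost. Hence half the social cost is an exact potential, as in the balancing games of \cite{APW13}. In the hard instances, $\Sums(\{g_1\})$ and $\Sums(\{g_2\})$ each have price of total anarchy $1$, and all correlated equilibria of all sums are optimal. The result persists if the good case is required to come with a guarantee for approximate equilibria.

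Three positive results show where the difficulty lies. First, the pure, mixed and correlated prices of anarchy of $\Sums(\Gamma)$ are equal for every $\Gamma$. For finite $\Gamma$ given by rational cost tables, they are computable in polynomial time.

Second, suppose the games in $\Gamma$ treat the machines symmetrically. Then the price of total anarchy of $\Sums(\Gamma)$ equals the best semi-smoothness bound for the uniformly random deviation. Here we allow negative $\mu$ and the limiting case $\mu=-\infty$. Moreover, the worst case is determined by pairs of games from $\Gamma$.

Third, consider guarantees of the form ``cost $\le\rho\cdot\OPT+L\cdot$ total regret''. For every $\Gamma$, these are exactly the guarantees provable by letting a player's deviation depend on its optimal strategy and its own marginal distribution. For finite $\Gamma$ with positive rational costs and a \emph{given} rational $L$, the best $\rho$ can be computed to any precision.

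The contrast between the equilibrium concepts has a simple source. A correlated equilibrium has separate constraints for each strategy that a player uses, so the player can be split into pure copies. A CCE pools these constraints. A player's marginal distribution can then store a number, and the equilibrium conditions can force a chain of players to compute with these numbers.

\subsection{Related Work}

Tightness of smoothness for a whole class was proved by Roughgarden \cite{R15} for congestion games, and by Bhawalkar, Gairing and Roughgarden \cite{BGR14} for weighted congestion games. Bil\`o \cite{B14} and Chandan, Paccagnan and Marden \cite{CPM19} used linear programming to treat generalized congestion games. Singh and Brown \cite{SB26} derive a linear program for the pure price of anarchy of networked resource allocation games. These results concern costs or utilities built from shared resources, whereas our summands are arbitrary.

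Nadav and Roughgarden \cite{NR10} used duality to identify the distributions to which smoothness bounds apply in a given game; see also \cite{T17}. Our positive results use duality as well. The additional step is to turn a dual solution, which mixes different games and constrains only total regrets, into one game in which each player is in equilibrium. Our construction for this step follows the idea of dictatorship tests \cite{Rag08} and of the multiset structures of Thapper and \v{Z}ivn\'y \cite{TZ12}. It is known that deviations depending on a player's current strategy give bounds for correlated equilibria \cite{RS15,ST13}. What Theorem~\ref{thm:nash} adds is the matching pure equilibrium for every family of summands.

Sums of games are the hypergraphical games of Papadimitriou and Roughgarden \cite{PR08}. Optimizing over the correlated or coarse correlated equilibria of one succinct game is often NP-hard \cite{PR08,BL15}, but it is always a finite linear program. Our undecidability result concerns the worst case over a class. Encoding a counter value $x$ by a probability $2^{-x}$ is a familiar device, used for instance by Ummels and Wojtczak \cite{UW11} in stochastic games of infinite duration. Our games are finite and are played once.

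\section{Preliminaries and Sums of Games}

\subsection{Cost-Minimization Games}

Fix the strategy set $M=\{1,\dots,m\}$. A game $g$ has a finite set $N(g)$ of players and costs $c_i:M^{N(g)}\to\mathbb{R}_{\ge0}$. The cost of a state $s$ is $c(s)=\sum_i c_i(s)$, and $\OPT(g)=\min_s c(s)$. The \emph{regret} of player $i$ for strategy $b$ is
\[
r_i(s,b)=c_i(s)-c_i(b,s_{-i}).
\]
For a distribution $\pi$ over states, $c(\pi)$ and $r_i(\pi,b)$ denote expectations, and $\pi_i\in\Delta(M)$ is the marginal distribution of $s_i$. The \emph{total regret} is
\[
\Reg(\pi)=\sum_i\max\Big\{0,\ \max_b r_i(\pi,b)\Big\}.
\]

\textbf{Equilibrium Concepts.} A distribution $\pi$ is a \emph{CCE} if $\Reg(\pi)=0$. It is a \emph{correlated equilibrium} if $\E_{s\sim\pi}[r_i(s,b)\mathbf{1}\{s_i=a\}]\le0$ for all $i,a,b$. A mixed Nash equilibrium is a CCE that is a product distribution, and a pure Nash equilibrium is a CCE that is a point mass. Both are correlated equilibria.

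\textbf{Price of Anarchy.} The price of anarchy of a class, for a given equilibrium concept, is the least $\rho\ge1$ such that $c(\pi)\le\rho\,\OPT(G)$ for every equilibrium $\pi$ of every game $G$ in the class. It is $\infty$ if there is no such $\rho$. For CCE it is called the price of total anarchy.

\begin{mydef} \textbf{(Sums)}
A game in $\Sums(\Gamma)$ consists of a finite player set $N$ and finitely many \emph{terms}. A term is a game $g\in\Gamma$, a weight $w>0$, and an injection of $N(g)$ into $N$ that assigns the roles of $g$ to players. Each player chooses one strategy from $M$ and pays the weighted sum of its costs in the terms that contain it.
\end{mydef}

This is the operation $\oplus$ of \cite{APW13}, where we allow a summand to be scaled and to involve only some of the players.

\begin{mydef} \textbf{(Semi-Smooth Games \cite{CKK15,APW13})}
A game $g$ is \emph{$(\lambda,\mu)$-semi-smooth} with respect to mixed strategies $\sigma_i$ if, for all $s$,
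\[
\sum_i\E[c_i(\sigma_i,s_{-i})]\le\lambda\,\OPT(g)+\mu\,c(s).
\]
\end{mydef}

For $\mu<1$ this bounds the price of total anarchy by $\lambda/(1-\mu)$.

\subsection{Assembling a Sum}

All lower bounds in Section~\ref{sec:tight} come from one construction. A \emph{scenario} is a triple $(g,o,\pi)$, where $g\in\Gamma$, $o$ is a state of $g$ used as a benchmark, and $\pi$ is a distribution over states of $g$. The \emph{label} of role $i$ in the scenario is $(o_i,\pi_i)$. Given finitely many scenarios $(g^j,o^j,\pi^j)$ with weights $w_j>0$, we pool the regrets of equally labeled roles:
\[
R_\ell(b)=\sum_j w_j\sum_{i:\,(o^j_i,\pi^j_i)=\ell} r_i(\pi^j,b).
\]

\begin{lem}\label{lem:assemble}
Suppose that all $\pi^j$ have rational probabilities. Then there are $G\in\Sums(\Gamma)$, a state $o$ and a distribution $\pi$ with
\[
c(o)=\sum_j w_j\,c(o^j),\qquad c(\pi)=\sum_j w_j\,c(\pi^j),\qquad
\Reg(\pi)=\sum_\ell\max\Big\{0,\ \max_b R_\ell(b)\Big\}.
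\]
If all $\pi^j$ are point masses, then so is $\pi$.
\end{lem}
\begin{proof}
Let $D$ be the least common denominator of the probabilities, and let $d=\max_j|N(g^j)|$. For each label $\ell=(a,p)$ that occurs, create a set $N_\ell$ of players. It consists of all triples $(a,x,q)$, where $x\in M^D$ has empirical distribution $p$ and $q\in\{1,\dots,d\}$. In $o$, player $(a,x,q)$ plays $a$. To sample from $\pi$, choose one index $t\in\{1,\dots,D\}$ uniformly and let every player $(a,x,q)$ play $x_t$. If all $\pi^j$ are point masses, then $D=1$ and $\pi$ is a point mass.

For each $j$, take every sequence $s^1,\dots,s^D$ of states of $g^j$ with empirical distribution $\pi^j$, and every injection $\iota:N(g^j)\to\{1,\dots,d\}$. Add a copy of $g^j$ in which role $i$ is played by
\[
\big(o^j_i,\ (s^1_i,\dots,s^D_i),\ \iota(i)\big).
\]
These players are distinct. Divide the weight $w_j$ equally among the copies made for $j$.

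On each such copy, $o$ induces $o^j$ and $\pi$ induces $\pi^j$. This gives the two cost formulas, and shows that $\sum_{i\in N_\ell}r_i(\pi,b)=R_\ell(b)$. Permuting $\{1,\dots,D\}$ and $\{1,\dots,d\}$ maps copies to copies, preserving $j$ and the roles, and acts transitively on $N_\ell$. Hence every $i\in N_\ell$ has $r_i(\pi,b)=R_\ell(b)/|N_\ell|$. The formula for $\Reg(\pi)$ follows.
\end{proof}

We will use Farkas' lemma in the following form. If a finite system $Ay\ge e$ has no solution $y\ge0$, then some $w\ge0$ satisfies $w^{\top}A\le0$ and $w^{\top}e>0$. Scenarios that receive weight zero are discarded.

\section{Tight Bounds for Sums of Games}\label{sec:tight}

In the three theorems of this section, $\rho\ge0$ is a fixed real number.

\subsection{Nash and Correlated Equilibria}

\begin{thm}\label{thm:nash}
For finite $\Gamma$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every pure Nash equilibrium of every $G\in\Sums(\Gamma)$ costs at most $\rho\,\OPT(G)$.
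\item[(ii)] The same holds for every correlated equilibrium.
\item[(iii)] There is $y:M^3\to\mathbb{R}_{\ge0}$ such that, for all $g\in\Gamma$ and all states $o,s$ of $g$,
\begin{equation}\label{eq:nash}
c(s)\le\rho\,c(o)+\sum_i\sum_b y(o_i,s_i,b)\,r_i(s,b).
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Assume (iii). Adding (\ref{eq:nash}) over the terms shows that it holds in every sum. Take $o$ optimal and average over a correlated equilibrium. The double sum has nonpositive expectation, which gives (ii). Clearly (ii) implies (i).

Suppose (iii) fails. Each inequality (\ref{eq:nash}) corresponds to a scenario whose distribution is the point mass at $s$. Each variable corresponds to a label together with a strategy $b$. Farkas' lemma gives weights with $R_\ell(b)\le0$ for all $\ell,b$, and with $\sum_j w_j(c(s^j)-\rho\,c(o^j))>0$. By Lemma~\ref{lem:assemble}, some sum $G$ has a pure Nash equilibrium of cost greater than $\rho\,c(o)\ge\rho\,\OPT(G)$. So (i) fails.
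\end{proof}

\begin{cor}\label{cor:nash}
For every $\Gamma$, the pure, mixed and correlated prices of anarchy of $\Sums(\Gamma)$ are equal. For finite $\Gamma$ given by rational cost tables, their value is computable in polynomial time.
\end{cor}
\begin{proof}
Each sum uses finitely many games of $\Gamma$, which gives the first statement. For the second, minimize $\rho\ge1$ subject to (\ref{eq:nash}). This linear program has $m^3+1$ variables and one constraint for each pair of states of a summand. The value is $\infty$ if the program is infeasible.
\end{proof}

\subsection{Identical Machines}

\textbf{Definition.} A game is \emph{on identical machines} if some transitive group $P$ of permutations of $M$ satisfies $c_i(\gamma s)=c_i(s)$ for all $i$, $s$ and $\gamma\in P$. Here $\gamma s$ applies $\gamma$ to the strategy of every player. Cut games and the three balancing games of \cite{APW13} have this property. Let
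\[
\bar r_i(s)=\frac1m\sum_b r_i(s,b),\qquad \bar r(s)=\sum_i\bar r_i(s).
\]

\begin{thm}\label{thm:sym}
For any family $\Gamma$ of games on identical machines, finite or infinite, the following are equivalent.
\begin{enumerate}
\item[(i)] Every CCE of every $G\in\Sums(\Gamma)$ costs at most $\rho\,\OPT(G)$.
\item[(ii)] The same holds for $\Sums(\{g,g'\})$, for all $g,g'\in\Gamma$.
\item[(iii)] There is a number $y\ge0$ such that, for all $g\in\Gamma$ and all states $s$ of $g$,
\begin{equation}\label{eq:sym}
c(s)\le\rho\,\OPT(g)+y\,\bar r(s).
\end{equation}
\end{enumerate}
\end{thm}

For $y>0$, condition (\ref{eq:sym}) is $(\lambda,\mu)$-semi-smoothness for the uniformly random deviation, with $\lambda=\rho/y$ and $\mu=1-1/y$. Thus $\rho=\lambda/(1-\mu)$. The limiting case $y=0$ says that every state is within a factor $\rho$ of optimal.

\begin{proof}
Assume (iii) and add (\ref{eq:sym}) over the terms of $G$. The weighted sum of their optima is at most $\OPT(G)$, and $\bar r$ has nonpositive expectation in a CCE. This gives (i), which implies (ii).

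Assume (ii). For each pair $(g,s)$, the numbers $y\ge0$ satisfying (\ref{eq:sym}) form a closed, possibly empty, interval. We claim that any two of these intervals, not necessarily distinct, intersect. Otherwise Farkas' lemma gives $(g,s)$, $(g',s')$ and $w,w'\ge0$ with
\[
w\,\bar r(s)+w'\,\bar r(s')\le0,\qquad
w\,c(s)+w'c(s')>\rho\big(w\,\OPT(g)+w'\OPT(g')\big).
\]
Let $P$ be the group of $g$, and let $o$ be an optimal state of $g$. Let $\pi$ be the distribution of $\gamma s$ for uniform $\gamma\in P$. By invariance and transitivity, $c(\pi)=c(s)$, all marginals of $\pi$ are uniform, and
\[
r_i(\pi,b)=\E_\gamma\big[r_i(s,\gamma^{-1}b)\big]=\bar r_i(s)\qquad\text{for every }b.
\]
Take the scenarios $(g,\gamma o,\pi)$ for $\gamma\in P$, each with weight $w/|P|$, and do the same for $g'$. There are $m$ labels, one for each benchmark strategy. Each role has each label for a $1/m$ fraction of the group. Therefore
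\[
R_\ell(b)=\frac{w\,\bar r(s)+w'\,\bar r(s')}{m}\le0.
\]
Lemma~\ref{lem:assemble} now gives a CCE that contradicts (ii). This proves the claim.

If some $(g,s)$ has $\bar r(s)<0$, then its interval is bounded. Pairwise intersecting closed intervals, one of which is bounded, have a common point, so (iii) holds. Otherwise $\bar r\ge0$ everywhere. In any game $\bar r$ averages to zero over a uniformly random state, so $\bar r$ vanishes identically. Every interval, being nonempty, is then $[0,\infty)$.
\end{proof}

\begin{cor}\label{cor:two}
If $\Gamma$ consists of two-player games on identical machines, then $\Sums(\Gamma)$ has the same price of total anarchy as $\Gamma$.
\end{cor}
\begin{proof}
By transitivity, a player who deviates uniformly has an expected cost that does not depend on the other player's strategy. So $c(s)-\bar r(s)$ equals the cost of the uniform distribution over states. That distribution is a CCE, again by transitivity. Hence (\ref{eq:sym}) holds with $y=1$ for any $\rho$ that bounds the price of total anarchy of $\Gamma$.
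\end{proof}

With three players per summand, pairs are needed in part (ii) of Theorem~\ref{thm:sym}. Let $m=2$. In the game $(A,B,C)$, everyone pays $A$ if all three players share a machine. Otherwise the lone player pays $B$ and the other two pay $C$ each. The pair $(c,\bar r)$ takes the values $(3,-3)$ and $(3,1)$ in the game $(1,3,0)$. It takes the values $(18,3)$ and $(6,-1)$ in the game $(6,4,1)$. By (\ref{eq:sym}), the price of total anarchy is $1$ for sums of the first game, $3/2$ for sums of the second, and $7/3$ for sums of both.

As another example, consider Balancing with Conflicts with $m^2$ players. By \cite{APW13}, these games are $(2-1/m^2,0)$-semi-smooth for the uniform deviation, a mixed equilibrium attains this bound, and the pure price of anarchy is only $2-1/m$. Corollary~\ref{cor:nash} and Theorem~\ref{thm:sym} show that for their sums even the pure price of anarchy is exactly $2-1/m^2$.

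\subsection{Bounds with a Regret Term}

\textbf{Definition.} A class has the \emph{regret bound} $(\rho,L)$, where $L\ge0$, if
\[
c(\pi)\le\rho\,\OPT(G)+L\cdot\Reg(\pi)
\]
for every game $G$ in the class and every distribution $\pi$. Such a bound applies to the empirical distribution of play after any finite number of rounds. Semi-smoothness gives one with $L=1/(1-\mu)$. The next theorem shows that every regret bound comes from an inequality about the summands, provided that a player's deviation and its weight may depend on the player's own marginal.

\begin{thm}\label{thm:regret}
For any $\Gamma$, the class $\Sums(\Gamma)$ has the regret bound $(\rho,L)$ if and only if there is $y:M\times\Delta(M)\times M\to\mathbb{R}_{\ge0}$, with $\sum_b y(a,p,b)\le L$ for all $a,p$, such that every scenario $(g,o,\pi)$ satisfies
\begin{equation}\label{eq:regret}
c(\pi)\le\rho\,c(o)+\sum_i\sum_b y(o_i,\pi_i,b)\,r_i(\pi,b).
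\end{equation}
\end{thm}
\begin{proof}
Given such a $y$, take any sum, an optimal state $o$ and a distribution $\pi$. A player has the same label in all its terms. Adding (\ref{eq:regret}) over the terms therefore gives the regret bound.

Suppose that no such $y$ exists. The candidates for $y$ form a product of compact simplices, one for each label, and each scenario imposes a closed condition. By compactness, finitely many scenarios already exclude every candidate. The minimax theorem then gives weights on these scenarios with
\[
\sum_j w_j\big(c(\pi^j)-\rho\,c(o^j)\big)>\max_y\sum_{\ell,b}y(\ell,b)R_\ell(b)
=L\sum_\ell\max\Big\{0,\ \max_b R_\ell(b)\Big\}.
\]
Consider the tuples of distributions that satisfy all equalities between marginals satisfied by $(\pi^j)_j$. They form a rational polytope. Replace $(\pi^j)_j$ by a rational point of this polytope, close enough that unequal marginals stay unequal and the strict inequality persists. Lemma~\ref{lem:assemble} gives a sum that violates the regret bound.
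\end{proof}

\begin{cor}\label{cor:approx}
Given a finite $\Gamma$ with positive rational costs and a rational $L\ge0$, the least $\rho$ for which $\Sums(\Gamma)$ has the regret bound $(\rho,L)$ can be computed to any precision.
\end{cor}
\begin{proof}
Let $\rho_D$ be the least $\rho$ obtained when (\ref{eq:regret}) is imposed only on scenarios whose marginal probabilities are multiples of $1/D$. This is a finite linear program, because for fixed marginals only the vertices of the polytope of distributions matter. Its value is a lower bound on the desired one.

For an upper bound, round each $p\in\Delta(M)$ to such a marginal $\hat p$ within total variation distance $m/D$, and set $y(a,p,b)=y(a,\hat p,b)$. Suppose the summands have at most $d$ players and social costs in $[c_{\min},c_{\max}]$. Coupling one coordinate at a time, we can move any $\pi$ by at most $dm/D$ so that its marginals become the $\hat\pi_i$. Hence (\ref{eq:regret}) holds for all scenarios with
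\[
\rho=\rho_D+(1+2dL)\,\frac{dm}{D}\cdot\frac{c_{\max}}{c_{\min}}.\qedhere
\]
\end{proof}

\section{Uncomputability of the Price of Total Anarchy}

\textbf{Definition.} A two-player game has \emph{identical interests} if both players always pay the same cost. We call its two roles the \emph{tail} and the \emph{head}. A sum of two such games $g_1,g_2$ is a weighted directed multigraph on the players, with one of the two games on each edge.

We first state the main theorem and its consequences.

\begin{thm}\label{thm:main}
There are a constant $m$ and disjoint recursively enumerable sets $\mathcal{A},\mathcal{R}\subseteq\mathbb{N}$, not separated by any decidable set, with the following property. From $n\in\mathbb{N}$ one can compute two-player identical-interest games $g_1,g_2$, with $m$ strategies and rational costs in $[0,7]$, such that all their sums have optimum $0$ and the following hold.
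\begin{enumerate}
\item[(a)] If $n\in\mathcal{A}$, then $\Sums(\{g_1,g_2\})$ has price of total anarchy $\infty$. This is witnessed on a simple graph with unit weights.
\item[(b)] If $n\notin\mathcal{A}$, then $\Sums(\{g_1,g_2\})$ has price of total anarchy $1$.
\item[(c)] If $n\in\mathcal{R}$, then $\Sums(\{g_1,g_2\})$ has the regret bound $(1,L)$ for some $L$.
\item[(d)] For every $n$, both $\Sums(\{g_1\})$ and $\Sums(\{g_2\})$ have price of total anarchy $1$, and $\Sums(\{g_1,g_2\})$ has correlated price of anarchy $1$.
\end{enumerate}
\end{thm}

By a \emph{framework} we mean an algorithm that checks finite certificates for statements of the form ``the price of total anarchy of $\Sums(\Gamma)$ is at most $\rho$'', and accepts only true statements.

\begin{cor}\label{cor:main}
For pairs of two-player identical-interest games with this number $m$ of strategies, no algorithm approximates the price of total anarchy of their sums within any finite factor. For every framework there is such a pair whose sums have price of total anarchy $1$, but for which the framework certifies no finite bound. Finally, no algorithm that halts on all pairs separates those with infinite price of total anarchy from those with a regret bound $(1,L)$ for some $L$.
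\end{cor}
\begin{proof}
The set $\mathcal{A}$ is undecidable, so the first statement follows from (a) and (b). If a framework certified a finite bound for every $n\notin\mathcal{A}$, then searching through certificates would enumerate the complement of $\mathcal{A}$, and $\mathcal{A}$ would be decidable. An algorithm as in the last statement would separate $\mathcal{A}$ from $\mathcal{R}$, by (a) and (c).
\end{proof}

\subsection{The Two Games}

\textbf{The counter machine.} We use a deterministic machine with $k$ counters that hold nonnegative integers. It has finitely many \emph{steps}, including $\start$, $\acc$ and $\rej$. On input $n$, the step $\start$ sets the counters to $x_0=(n,0,\dots,0)$. The steps $\acc$ and $\rej$ change nothing. Every other step increments a counter, decrements a counter, or checks that a counter is zero. A decrement is \emph{possible} only if its counter is positive, and a zero check only if its counter is zero.

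Each step has at most one \emph{$1$-successor} and at most one \emph{$2$-successor}. The step $\start$ is not a successor of any step, and $\acc$ and $\rej$ have no successors. After any other step, exactly one successor is possible. Thus the input determines a run $\tau_0=\start,\tau_1,\tau_2,\dots$. We write $x_t$ for the vector of counter values after $\tau_t$.

Counter machines compute all partial recursive functions \cite{M67}, and there are disjoint recursively enumerable sets that no decidable set separates \cite{Rog67}. So we can fix one machine whose sets $\mathcal{A}$ of accepted inputs and $\mathcal{R}$ of rejected inputs form such a pair. By adding a clock counter that is incremented between the original steps, we may assume two further properties.
\begin{enumerate}
\item[(M1)] No pair $(\tau_t,x_t)$ occurs twice in a run.
\item[(M2)] The steps $\tau_1$ and $\tau_2$ increment the clock. The step $\start$ has only a $1$-successor, and $\tau_1$ has only a $2$-successor.
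\end{enumerate}

\textbf{Symbols.} A \emph{symbol} is a triple $z=(\tau,u,v)$, where $\tau$ is a step and $u,v\in\{0,1\}^k$. Let $Z$ be the set of symbols. For $\beta\in\{1,2\}$, the symbol $(\tau',u',v')$ \emph{$\beta$-follows} $(\tau,u,v)$ if $\tau'$ is the $\beta$-successor of $\tau$ and $u'=v$.

A counter value $x$ will be represented by a random bit with mean $2^{-x}$. The bits $u$ describe the counters before the step, and the bits $v$ describe them after it. For each counter $h$ define
\[
f_h(\tau,u,v)=
\begin{cases}
v_h-2^{-x_{0,h}}&\text{if }\tau=\start,\\
2v_h-u_h&\text{if $\tau$ increments $h$},\\
v_h-2u_h&\text{if $\tau$ decrements $h$},\\
u_h+v_h-2&\text{if $\tau$ checks that $h$ is zero},\\
v_h-u_h&\text{otherwise.}
\end{cases}
\]

\begin{lem}\label{lem:step}
Let $z=(\tau,u,v)$ be a random symbol with a fixed step $\tau\ne\start$. Suppose that $x\in\mathbb{N}^k$ and $\E u_h=2^{-x_h}$ for all $h$. Then $\E f_h(z)=0$ for all $h$ if and only if $\tau$ is possible at $x$ and $\E v_h=2^{-x'_h}$ for all $h$, where $x'$ is the result of applying $\tau$ to $x$.
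\end{lem}
\begin{proof}
For a decrement of $h$, the condition reads $\E v_h=2^{1-x_h}$. Since $v_h\le1$, this forces $x_h\ge1$. For a zero check it reads $\E u_h=\E v_h=1$, which forces $x_h=0$. The other cases and the converse are immediate.
\end{proof}

\textbf{Strategies.} There are two kinds of strategies. A \emph{working} strategy is a triple $a=(a^-,a^0,a^+)\in Z^3$. We call $a^0$ the player's own symbol. The other two entries are meant to copy the symbols of its neighbors. A \emph{test} is a strategy named by a pair $f=(\fin,\fout)$ of functions $Z\to[-2,2]$. There are $2k+3$ tests:
\begin{itemize}
\item the \emph{null test} $\bot=(0,0)$;
\item the \emph{counter tests} $(f_h,f_h)$ and $(-f_h,-f_h)$, for each counter $h$;
\item the \emph{start test} $(1,-2)\cdot\mathbf{1}\{\tau\ne\start\}$;
\item the \emph{continuation test} $(-1,2)\cdot\mathbf{1}\{\tau\ne\acc\}$.
\end{itemize}
The number of strategies, $m=|Z|^3+2k+3$, does not depend on $n$.

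\textbf{Costs.} Fix an integer $K\ge5$; the theorem uses $K=5$. Suppose that in $g_\beta$ the tail plays $a$ and the head plays $b$. The edge is \emph{matched} if both strategies are working, $a^+=b^0$, $b^-=a^0$, and $b^0$ $\beta$-follows $a^0$. Both players pay
\[
g_\beta(a,b)=
\begin{cases}
0&\text{if $a$ and $b$ are tests},\\
K&\text{if the edge is matched},\\
K+1&\text{if $a$ and $b$ are working but the edge is not matched},\\
K+\fout(b^-)&\text{if $a$ is the test $f$ and $b$ is working},\\
K+\fin(a^+)&\text{if $b$ is the test $f$ and $a$ is working}.
\end{cases}
\]
If everyone plays $\bot$, the cost is $0$. So every sum has optimum $0$.

Let $I_i$ and $O_i$ be the total weights of the edges entering and leaving player $i$. Suppose that all these edges are matched and that $i$ has own symbol $z$. Every neighbor then holds a copy of $z$. So a switch by $i$ to the test $f$ changes its cost by
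\begin{equation}\label{eq:switch}
I_i\,\fin(z)+O_i\,\fout(z).
\end{equation}
In this way a fixed deviation imposes a linear constraint on the player's \emph{own} marginal distribution.

\subsection{Coarse Correlated Equilibria and Computations}

We begin by turning an accepting run into a bad equilibrium.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\tau_T=\acc$. Create layers $0,\dots,T$, where layer $t$ has $2^{\lfloor(T-t)/2\rfloor}$ players. Add an edge of unit weight from every player of layer $t$ to every player of layer $t+1$. These edges carry $g_\beta$, where $\tau_{t+1}$ is the $\beta$-successor of $\tau_t$. Players in the interior layers have $I_i=2O_i$.

Draw independent bit vectors $v_0,\dots,v_T$ with $\E v_{t,h}=2^{-x_{t,h}}$, and let $z_t=(\tau_t,v_{t-1},v_t)$. Fix $v_{-1}$, $z_{-1}$ and $z_{T+1}$ arbitrarily. All players of layer $t$ play $(z_{t-1},z_t,z_{t+1})$. Every edge is always matched, so the cost is positive.

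No working strategy is a profitable deviation, since it costs at least $K$ on every edge. For tests we use (\ref{eq:switch}). The null test changes nothing. The counter tests have expected effect $0$, by Lemma~\ref{lem:step} and the choice of $v_0$. The start and continuation tests have effect $0$ in the interior layers. Their effects are $0$ and $2O_i$ in layer $0$, and $I_i$ and $0$ in layer $T$. Hence the distribution is a CCE.
\end{proof}

For the remaining parts we must control arbitrary distributions on arbitrary sums. Fix a sum, discard its isolated players, and fix a distribution $\pi$. Call an edge \emph{faulty} in a state unless it is matched or both its ends play tests. Let $w_e$ be the weight of edge $e$, and let $\phi_e$ be the probability that $e$ is faulty. For each player put
\[
d_i=I_i+O_i,\qquad \alpha_i=O_i/d_i,\qquad \theta_i=\Pr[\text{$i$ plays a working strategy}].
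\]
If $\theta_i>0$, let $p_i\in\Delta(Z)$ be the distribution of the own symbol of $i$, given that $i$ works.

\begin{lem}\label{lem:local}
We have $\sum_e w_e\phi_e\le\Reg(\pi)$. Moreover, there are $\eta_i\ge0$ with $\sum_i\eta_i\le(2K+9)\Reg(\pi)$ such that, for every player with $\theta_i>0$ and every test $f$,
\[
(1-\alpha_i)\,\E_{p_i}\fin+\alpha_i\,\E_{p_i}\fout\ \ge\ -\frac{\eta_i}{d_i\theta_i}.
\]
\end{lem}
\begin{proof}
Per unit of weight, an edge contributes $2g_\beta(a,b)-g_\beta(\bot,b)-g_\beta(a,\bot)$ to $\sum_i r_i(s,\bot)$. This is $0$ if the edge is not faulty. It is $2$ if both ends work but are not matched, and at least $K-4\ge1$ if exactly one end works. Taking expectations gives the first statement.

Now let $i$ switch to the test $f$. On an edge that is not faulty, its cost per unit of weight does not change if $i$ was playing a test. If $i$ was working with own symbol $z$, this cost changes by $\fin(z)$ or $\fout(z)$, according to the direction of the edge. On a faulty edge, the true change differs from this expression by at most $K+4$. Therefore
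\[
-r_i(\pi,f)\le d_i\theta_i\big((1-\alpha_i)\E_{p_i}\fin+\alpha_i\E_{p_i}\fout\big)+(K+4)\sum_{e\ni i}w_e\phi_e.
\]
Take $\eta_i=\max\{0,\max_b r_i(\pi,b)\}+(K+4)\sum_{e\ni i}w_e\phi_e$.
\end{proof}

The next definition records what these inequalities say along a directed walk.

\begin{mydef} \textbf{(Chains)}
For $\delta\ge0$, a \emph{$\delta$-chain} of length $t$ is a sequence $(p_0,\alpha_0),\dots,(p_t,\alpha_t)$ in $\Delta(Z)\times[0,1]$ with the following properties.
\begin{enumerate}
\item $\alpha_0\ge2/5$.
\item Every entry $(p,\alpha)$ satisfies $(1-\alpha)\E_p\fin+\alpha\E_p\fout\ge-\delta$ for every test $f$.
\item For each $j<t$ there are a fixed $\beta\in\{1,2\}$ and a random pair $(z,z')$ in which $z'$ always $\beta$-follows $z$, and whose marginals are within total variation distance $\delta$ of $p_j$ and $p_{j+1}$.
\end{enumerate}
\end{mydef}

\begin{lem}\label{lem:chain}
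Suppose a $0$-chain has length $t$. Then the run has a step $\tau_t$. Under $p_t$, the step equals $\tau_t$ with probability $1$, and $\E v_h=2^{-x_{t,h}}$ for all $h$. If $\tau_t\ne\acc$, then $\alpha_t\ge1/3$.
\end{lem}
\begin{proof}
The start test gives $(1-3\alpha_0)\Pr_{p_0}[\tau\ne\start]\ge0$. Since $\alpha_0>1/3$, the step under $p_0$ is always $\start$. The counter tests give $\E f_h=0$ at every entry. This settles the description of $p_0$.

Suppose the description holds for $p_j$. By the third property, the step under $p_{j+1}$ is one fixed successor of $\tau_j$, and $\E u_h=2^{-x_{j,h}}$. By Lemma~\ref{lem:step} this successor is possible, so it is $\tau_{j+1}$, and $\E v_h=2^{-x_{j+1,h}}$.

Finally, if $\tau_t\ne\acc$, the continuation test gives $3\alpha_t-1\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (d)]
Let $\pi$ be a CCE of positive cost. By Lemma~\ref{lem:local}, all $\phi_e$ and $\eta_i$ vanish. So in each connected component, almost surely either all players play tests or all edges are matched. Choose a component in which the second event has positive probability.

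Within this component $\sum_i I_i=\sum_i O_i$, so some player has $\alpha_i\ge1/2$. The pairs $(p_i,\alpha_i)$ along any directed walk from this player form a $0$-chain. By Lemma~\ref{lem:chain}, the last player of the walk has an outgoing edge unless its step is $\acc$. By the same lemma and (M1), the walk never visits a player twice. The graph is finite, so a maximal walk ends at the step $\acc$. Hence $n\in\mathcal{A}$, which proves (b).

By (M2), the first two edges of this walk carry $g_1$ and $g_2$, respectively. So a sum of only one of the two games has no CCE of positive cost. Also, the second player on the walk has a clock bit with mean $1/2$, so $\pi$ is not a point mass. Thus the pure price of anarchy of $\Sums(\{g_1,g_2\})$ is $1$. By Theorem~\ref{thm:nash}, so is the correlated price of anarchy. This proves (d).
\end{proof}

\subsection{Approximate Equilibria}

When the machine rejects, the preceding argument has bounded depth, and it tolerates small errors.

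\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\tau_T=\rej$. By Lemma~\ref{lem:chain}, no $0$-chain has length $T+1$, and every $0$-chain ends with $\alpha\ge1/3$. Chains of a given length lie in a compact set, and a limit of $\delta$-chains with $\delta\to0$ is a $0$-chain. So we can fix $\delta\in(0,1/12]$, depending only on $n$, such that no $\delta$-chain has length $T+1$ and every $\delta$-chain ends with $\alpha\ge1/4$.

Consider any sum and any distribution $\pi$. For an edge $e$ from $i$ to $j$, let $\theta_e=\max\{\theta_i,\theta_j\}$, and call $w_e\theta_e$ its \emph{mass}. Let $U$ be the total mass. An edge has positive cost with probability at most $2\theta_e$, and two players pay for it. Hence
\begin{equation}\label{eq:mass}
c(\pi)\le4(K+2)\,U.
\end{equation}

Call a player \emph{good} if $\theta_i>0$ and $\eta_i\le\delta d_i\theta_i$. Call an edge \emph{good} if both its ends are good and $\phi_e\le\delta\theta_e$. All other players and edges are \emph{bad}. An edge with $\phi_e\le\delta\theta_e$ is matched with probability at least $(1-\delta)\theta_e$, so both its ends have $\theta_i\ge(1-\delta)\theta_e$. On a good edge, conditioning on a match therefore changes $p_i$ and $p_j$ by at most $\delta$ in total variation.

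Call a player a \emph{source} if $\alpha_i\ge2/5$. By the previous paragraph and Lemma~\ref{lem:local}, every nonempty directed walk of good edges from a source gives a $\delta$-chain.

Let $B$ be the mass of the bad edges. Those with $\phi_e>\delta\theta_e$ have total mass at most $\Reg(\pi)/\delta$. Every other bad edge has a bad end $i$ and mass at most $2w_e\theta_i$. Bad players satisfy $d_i\theta_i\le\eta_i/\delta$. Therefore
\begin{equation}\label{eq:bad}
B\le\frac{\Reg(\pi)+2\sum_i\eta_i}{\delta}\le\frac{4K+19}{\delta}\,\Reg(\pi).
\end{equation}

For $t\ge1$, let $U_t$ be the mass of the edges that occur as the $t$-th edge of a walk of good edges from a source. We have $\sum_i\theta_iO_i\ge(1-\delta)(U-B)$. Players that are not sources have $O_i\le\frac23I_i$, so they contribute at most $\frac23U$ to this sum. The edges leaving sources thus have mass at least $U/4-B$, and
\[
U_1\ge U/4-2B.
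\]
Let $S_t$ be the set of heads of the edges counted in $U_t$. Each $i\in S_t$ ends a $\delta$-chain, so $O_i\ge I_i/3$. Every good edge leaving $S_t$ is counted in $U_{t+1}$, whether or not its head lies in $S_t$. Hence
\[
U_{t+1}\ \ge\ \sum_{i\in S_t}\theta_iO_i-B\ \ge\ \frac{1-\delta}{3}\,U_t-B\ \ge\ \frac{U_t}{4}-B.
\]
Since no $\delta$-chain has length $T+1$, we obtain $0=U_{T+1}\ge4^{-(T+1)}U-\frac83B$. So $U\le4^{T+2}B$. Together with (\ref{eq:mass}) and (\ref{eq:bad}), this gives $c(\pi)\le L\cdot\Reg(\pi)$, where $L$ depends on neither the sum nor $\pi$.
\end{proof}

\subsection{Extensions}

\subsubsection{Positive Costs}

Zero costs are needed only to make the gap infinite. Adding $1$ to every entry of $g_1$ and $g_2$ changes no regret. The price of total anarchy is then $1$ if $n\notin\mathcal{A}$ and at least $K+1$ if $n\in\mathcal{A}$. Since $K$ is arbitrary, no constant-factor approximation is computable for positive costs either. Part (c) is also unaffected. So the assumption in Corollary~\ref{cor:approx} that $L$ is given cannot be dropped: the infimum of $\rho$ over all $L$ is not approximable.

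\subsubsection{Payoff-Maximization Games}

The proofs of Theorems~\ref{thm:nash}, \ref{thm:sym} and~\ref{thm:regret} do not use the sign of the costs. Taking costs to be negated payoffs, they characterize guarantees of a $\rho$ fraction of the optimal welfare. For the negative result, use the nonnegative payoffs $K+2-g_\beta(a,b)$. The price of total anarchy is then $1$ if $n\notin\mathcal{A}$ and at least $(K+2)/2$ if $n\in\mathcal{A}$.

\section{Conclusion and Future Work}

For sums of finitely many games, the inefficiency of Nash and correlated equilibria is determined by a small linear program. On identical machines, the inefficiency of coarse correlated equilibria is determined by the uniformly random deviation used in \cite{APW13}. Without symmetry it is uncomputable, already for two identical-interest games with two players each.

Our hard instances are artificial, and their number of strategies is a large constant. We do not know whether the price of total anarchy of $\Sums(\Gamma)$ is computable for two strategies, or when $\Gamma$ is a single two-player game. Our lower bounds also use the freedom to place summands on arbitrary groups of players. It would be interesting to know when semi-smoothness remains tight if one summand, such as a load balancing game, must involve everyone. The corresponding questions for the product, minimum and maximum of games, also raised in \cite{APW13}, are not addressed here.

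\begin{thebibliography}{99}
\small

\bibitem{APW13} E.~Anshelevich, J.~Postl, and T.~Wexler. Assignment games with conflicts: Price of total anarchy and convergence results via semi-smoothness. arXiv:1304.5149, 2013.

\bibitem{BL15} S.~Barman and K.~Ligett. Finding any nontrivial coarse correlated equilibrium is hard. In \emph{EC}, 2015.

\bibitem{BGR14} K.~Bhawalkar, M.~Gairing, and T.~Roughgarden. Weighted congestion games: The price of anarchy, universal worst-case examples, and tightness. \emph{ACM Transactions on Economics and Computation}, 2(4), 2014.

\bibitem{B14} V.~Bil\`o. On the robustness of the approximate price of anarchy in generalized congestion games. arXiv:1412.0845, 2014.

\bibitem{BHLR08} A.~Blum, M.~Hajiaghayi, K.~Ligett, and A.~Roth. Regret minimization and the price of total anarchy. In \emph{STOC}, 2008.

\bibitem{CKK15} I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, M.~Kyropoulou, B.~Lucier, R.~Paes Leme, and \'E.~Tardos. Bounding the inefficiency of outcomes in generalized second price auctions. \emph{Journal of Economic Theory}, 156, 2015.

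\bibitem{CPM19} R.~Chandan, D.~Paccagnan, and J.~R. Marden. When smoothness is not enough: Toward exact quantification and optimization of the price of anarchy. arXiv:1911.07823, 2019.

\bibitem{LL11} B.~Lucier and R.~Paes Leme. GSP auctions with correlated types. In \emph{EC}, 2011.

\bibitem{M67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{NR10} U.~Nadav and T.~Roughgarden. The limits of smoothness: A primal-dual framework for price of anarchy bounds. In \emph{WINE}, 2010.

\bibitem{T17} Nguyen Kim Thang. Game efficiency through linear programming duality. arXiv:1708.06499, 2017.

\bibitem{PR08} C.~H. Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games. \emph{Journal of the ACM}, 55(3), 2008.

\bibitem{Rag08} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{STOC}, 2008.

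\bibitem{Rog67} H.~Rogers. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

\bibitem{R15} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62(5), 2015.

\bibitem{RS15} T.~Roughgarden and F.~Schoppmann. Local smoothness and the price of anarchy in splittable congestion games. \emph{Journal of Economic Theory}, 156, 2015.

\bibitem{SB26} V.~Singh and P.~N. Brown. Deriving the pure price of anarchy for networked resource allocation games. arXiv:2609.12077, 2026.

\bibitem{ST13} V.~Syrgkanis and \'E.~Tardos. Composable and efficient mechanisms. In \emph{STOC}, 2013. Full version: arXiv:1211.1325.

\bibitem{TZ12} J.~Thapper and S.~\v{Z}ivn\'y. The power of linear programming for valued CSPs. In \emph{FOCS}, 2012.

\bibitem{UW11} M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. \emph{Logical Methods in Computer Science}, 7(3), 2011.

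\end{thebibliography}

\end{document}
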